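\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\soc}{soc}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Group Representability and Composition Factors]{On Group Representability and Composition Factors of Finite Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite group $G$ and a list of its subgroups give an entropic vector, which records only the indices of the intersections of these subgroups. Say that a finite group $H$ represents $G$ if every entropic vector obtained from $G$, on any number of subgroups, can also be obtained from $H$. Earlier work takes $H$ to be abelian. We let $H$ be arbitrary and ask how much of $G$ it must retain. Using the classification of finite simple groups, we show that a non-abelian simple group $G$ is represented by $H$ if and only if $G$ is a quotient of $H$. We deduce that if $H$ represents an arbitrary finite group $G$, then every non-abelian composition factor of $G$ occurs in $H$ with at least the same multiplicity. We also deduce that two finite groups have the same composition factors as soon as some bijection from one to the other sends subgroups to subgroups; nothing is assumed about the inverse bijection. Finally, we show that a finite group is solvable if and only if each of its entropic vectors on three subgroups can be obtained from a solvable group.
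\end{abstract}
\maketitle

\section{Introduction}

All groups in this paper are finite. Let $G_1,\ldots,G_n$ be subgroups of a group $G$, let $\Nc=\{1,\ldots,n\}$, and write $G_\Ac=\cap_{i\in\Ac}G_i$ for non-empty $\Ac\subseteq\Nc$. If $X$ is a uniformly random element of $G$, then the cosets $XG_i$, $i\in\Ac$, are random variables with joint entropy $\log[G:G_\Ac]$. These $2^n-1$ numbers form the {\it entropic vector} of $(G,G_1,\ldots,G_n)$. Chan and Yeung \cite{CY} showed that such vectors generate the same closed convex cone as the entropic vectors of arbitrary discrete random variables. It is therefore of interest to know when the vectors coming from one group can be produced by another.

\begin{defn}
Let $H_1,\ldots,H_n$ be subgroups of a group $H$. Then $(H,H_1,\ldots,H_n)$ {\it represents} $(G,G_1,\ldots,G_n)$ if $[H:H_\Ac]=[G:G_\Ac]$ for all non-empty $\Ac\subseteq\Nc$.
\end{defn}

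For abelian $H$ this definition is due to Thomas, Markin and Oggier \cite{TMO}. They proved that $G$ is nilpotent if and only if every pair of its subgroups can be represented in an abelian group. They also represented all subgroups of a dihedral, quasi-dihedral or dicyclic $2$-group at once, by means of a {\it subgroup preserving bijection}: a bijection $\psi:G\to H$ such that $\psi(K)$ is a subgroup of $H$ whenever $K$ is a subgroup of $G$. Paajanen \cite{P} did the same for $p$-groups of class less than $p$, using the Lazard correspondence. Khazaei \cite{K} has recently separated the cone generated by abelian groups from the cone generated by systems of normal subgroups. The situation beyond nilpotent groups is left open in \cite{TMO}, where it is asked in particular which groups can be represented by solvable ones.

We remove all conditions on the representing group.

\begin{defn}
A group $H$ {\it represents} $G$ if for every $n$ and all $G_1,\ldots,G_n\le G$ there are $H_1,\ldots,H_n\le H$ such that $(H,H_1,\ldots,H_n)$ represents $(G,G_1,\ldots,G_n)$.
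\end{defn}

\begin{defn}
A group $G$ is {\it solvable (group) representable for $n$} if every $(G,G_1,\ldots,G_n)$ is represented by some $(H,H_1,\ldots,H_n)$ with $H$ solvable. Here $H$ may depend on the subgroups chosen.
\end{defn}

Every group with quotient $G$ represents $G$, but in general there are many others. Dihedral $2$-groups are represented by elementary abelian groups, $C_6$ is represented by the symmetric group $S_3$, and $C_p$ is represented by every transitive group of prime degree $p$. Thus commutativity, normality and element orders can all be lost. Our question is whether the non-abelian composition factors can be lost too: is there a Jordan--H\"older theorem for entropic vectors?

The closest results in group theory concern isomorphisms of subgroup lattices. These preserve solvability (Suzuki \cite{Su} and Zappa), and by work of Suzuki together with the classification of finite simple groups, a non-abelian simple group is determined by its subgroup lattice; see \cite{Sch}. When $H$ represents $G$ we know the indices of subgroups, but we do not have a lattice isomorphism. The group $H$ may be larger than $G$ and have many more subgroups, joins need not be preserved, and a normal subgroup of $H$ need not correspond to any subgroup of $G$.

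We prove the following results.
\begin{itemize}
\item
Simple groups: a non-abelian simple group $G$ is represented by $H$ if and only if it is a quotient of $H$ (Theorem \ref{thm:simple}). Section \ref{sec:maps} reduces this to the case $|H|=|G|$. Groups of Lie type are treated in Section \ref{sec:lie}, and the others in Section \ref{sec:simple}.
\item
Arbitrary groups: if $H$ represents $G$, then each non-abelian composition factor of $G$ occurs in $H$ with at least the same multiplicity. If there is a subgroup preserving bijection $G\to H$, then $G$ and $H$ have the same composition factors (Theorem \ref{thm:factors} in Section \ref{sec:general}).
\item
Solvable groups: a group is solvable representable for $n=3$ if and only if it is solvable (Theorem \ref{thm:solvable} in Section \ref{sec:solvable}). This answers the question of \cite{TMO} for every $n\ge3$.
\end{itemize}
The first two results use the classification of finite simple groups. The third uses Thompson's list of minimal simple groups.

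We write $O_p(G)$ for the largest normal $p$-subgroup of $G$, $\Sol(G)$ for the largest solvable normal subgroup, and $\soc(G)$ for the socle. Standard facts on Hall subgroups, the Fitting subgroup and coprime action are taken from \cite{Go}. We also use Zsigmondy's theorem: if $a\ge2$, $k\ge3$ and $(a,k)\ne(2,6)$, then there is a prime $r\equiv1\bmod k$ which divides $a^k-1$ and no $a^i-1$ with $0<i<k$.

\section{Representing Maps}
\label{sec:maps}

In this section we rephrase representability as a map on subgroups, and show that this map sends $\Sol(G)$ to a normal subgroup.

\begin{lem}
A group $H$ represents $G$ if and only if there is a map $K\mapsto K^*$ from subgroups of $G$ to subgroups of $H$ such that for all $K,L\le G$
\[
[H:K^*]=[G:K],\qquad (K\cap L)^*=K^*\cap L^*.
\]
For this it is enough that $H$ gives the entropic vector of the list of all subgroups of $G$.
\label{lem:map}
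\end{lem}

\begin{proof}
Such a map represents every list of subgroups. Conversely, represent the list of all subgroups $K$ of $G$ by subgroups $K^*$ of $H$. The groups $(K\cap L)^*$ and $K^*\cap L^*$ have index $[G:K\cap L]$, and so does their intersection. Hence they are equal.
\end{proof}

We call $*$ a {\it representing map} from $G$ to $H$. It is {\it exact} if $1^*=1$, that is, if $|H|=|G|$.

\begin{rem}
The following properties come from comparing orders, and are used without further mention.
\begin{enumerate}
\item $|K^*|=|K||1^*|$, and $K\le L$ if and only if $K^*\le L^*$.
\item If $KL$ is a subgroup, then $(KL)^*=K^*L^*$.
\item If $L\trianglelefteq K\le G$ and $C\le L^*$ is normal in $K^*$, then $Y/L\mapsto Y^*/C$ is a representing map from $K/L$ to $K^*/C$. It is exact when $C=L^*$.
\end{enumerate}
\end{rem}

For $h\in H$, let $\kappa(h)$ be the smallest subgroup $K\le G$ with $h\in K^*$. Thus $h\in K^*$ if and only if $\kappa(h)\le K$.

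\begin{lem}
\label{lem:kappa}
Every $\kappa(h)$ is cyclic. If $*$ is exact, then there is a bijection $\psi:G\to H$ with $\psi(K)=K^*$ for all $K\le G$. In that case the order of $\psi(g)$ divides the order of $g$, and elementary abelian subgroups have elementary abelian images.
\end{lem}

\begin{proof}
Let $\gamma(K)$ be the number of $g\in G$ with $\langle g\rangle=K$. For every $K$ we have
\[
\sum_{L\le K}|\kappa^{-1}(L)|=|K^*|=|1^*|\sum_{L\le K}\gamma(L).
\]
By induction $|\kappa^{-1}(K)|=|1^*|\gamma(K)$, which is zero unless $K$ is cyclic. In the exact case, let $\psi$ map the generators of each cyclic subgroup $K$ bijectively onto $\kappa^{-1}(K)$. Then $\psi(K)=K^*$ for all $K$, and $\psi(g)$ lies in the group $\langle g\rangle^*$ of order $|\langle g\rangle|$. If $E$ is an elementary abelian $s$-group, then any two elements of $E^*$ lie in the image of a subgroup of order dividing $s^2$, so they commute.
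\end{proof}

So exact maps are precisely the maps induced by subgroup preserving bijections.

\begin{lem}
\label{lem:radical}
For every representing map we have $O_p(H)\le O_p(G)^*$ and $\Sol(H)\le\Sol(G)^*$. If $*$ is exact and $G$ is solvable, then $H$ is solvable.
\end{lem}

\begin{proof}
If $P$ is a Sylow $p$-subgroup of $G$, then $P^*$ has index prime to $p$ and so contains $O_p(H)$. Intersecting over all $P$ gives the first claim. Let $C$ be the core of $\Sol(G)^*$ in $H$. The first claim, applied to the map from $G/\Sol(G)$ to $H/C$, puts each $O_p(H/C)$ inside the core-free subgroup $\Sol(G)^*/C$. Hence $\Sol(H/C)=1$ and $\Sol(H)\le C$.

If $G$ is solvable and $*$ is exact, then $H$ inherits from $G$ a Hall $p'$-subgroup for every $p$. It is therefore solvable, by P.~Hall's theorem.
\end{proof}

\begin{pro}
\label{pro:kernel}
For every representing map, $\Sol(G)^*$ is normal in $H$.
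\end{pro}

\begin{proof}
Passing to $G/\Sol(G)$, we may assume $\Sol(G)=1$. We must show that $H_0=1^*$ is normal.

Let $J$ be the subgroup generated by the involutions of $G$. The normal subgroup $C_G(J)$ contains no involution, since $Z(J)\le\Sol(G)=1$. It is thus solvable by the Feit--Thompson theorem, and so $C_G(J)=1$.

For each involution $t\in G$ choose $\tau_t\in\langle t\rangle^*\setminus H_0$. Then $\kappa(\tau_t)=\langle t\rangle$, and $\tau_t$ normalizes $H_0$ because $[\langle t\rangle^*:H_0]=2$. Fix $h\in H$ and put
\[
D=\kappa(h)\cap\bigcap_t\kappa(\tau_th).
\]
For $\tau=1$ or $\tau=\tau_t$, the group $\kappa(\tau h)^*$ contains $H_0$ and $\tau h$, so it contains $H_0^{\tau h}=H_0^h$. Therefore $H_0^h\le D^*$.

On the other hand, each $\kappa(\tau h)$ is a cyclic group containing $D$, so it lies in $C_G(D)$. Thus $h$ and $\tau_th$ belong to $C_G(D)^*$. It follows that $\tau_t\in C_G(D)^*$, which means that $t\in C_G(D)$. This holds for every $t$, so $D\le C_G(J)=1$ and $H_0^h\le H_0$.
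\end{proof}

The last lemma of this section adapts a familiar argument on Fitting classes. Given $X\le H$, call a subgroup $K\le G$ {\it $X$-good} if $(K^g)^*\le X$ for all $g\in G$. Recall that $A\le P$ is {\it strongly closed} in $P$ if $A^g\cap P\le A$ for all $g\in G$.

\begin{lem}
\label{lem:good}
Every $p$-subgroup $P$ of $G$ has an $X$-good subgroup which contains all $X$-good subgroups of $P$. It is normal and strongly closed in $P$.
\end{lem}

\begin{proof}
Subgroups and conjugates of good subgroups are good, and so is a product of two good subgroups whenever it is a subgroup. Let $A$ be a maximal good subgroup of $P$, and let $N=N_P(A)$. If $N\ne P$, take $g\in N_P(N)\setminus N$. Then $A\ne A^g\le N$, and $AA^g$ is a larger good subgroup. So $A\trianglelefteq P$. For good $K\le P$ the subgroup $AK$ is now good, whence $K\le A$. This applies in particular to $K=A^g\cap P$.
\end{proof}

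\section{Group Representability of Groups of Lie Type}
\label{sec:lie}

Throughout this section $*$ is exact. We first show that the image of a Borel subgroup has a normal Sylow $p$-subgroup. This makes $H$ act on the building of $G$, where it can be identified.

\subsection{Borel Subgroups}

\begin{lem}
\label{lem:hall}
Let $G=Q\rtimes T$, where $Q$ is a $p$-group, $T$ is an abelian $p'$-group and $C_Q(T)=1$. Then the groups $(T^u)^*$, $u\in Q$, are all the Hall $p'$-subgroups of $H$, and they generate $H$.
\end{lem}

\begin{proof}
Since $N_Q(T)=C_Q(T)=1$, these are $|Q|$ distinct Hall $p'$-subgroups. The group $H$ is solvable by Lemma \ref{lem:radical}. So if $T^*\le X\le H$, then the Hall $p'$-subgroups of $X$ are conjugate in $X$, and their number is at most $[X:T^*]\le|Q|$. Both claims follow.
\end{proof}

\begin{lem}
\label{lem:normal}
Let $G=U\rtimes T$, where $U$ is a $p$-group, $T$ is an abelian $p'$-group, $C_U(T)=1$ and $C_T(U)=1$. Then $U^*\trianglelefteq H$.
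\end{lem}

\begin{proof}
The lemma follows from two claims.

\smallskip
\noindent{\bf Claim 1. If $C\le G$ is a cyclic $s$-group, where $s\ne p$ is an odd prime, then $C^*$ is cyclic.}

Replacing $T$ by a conjugate, assume $1\ne C\le T$. Let $C_1\le C$ have order $s$, and let $V=O_p(H)$. Since $C_T(U)=1$, we have $O_r(G)=1$ for all primes $r\ne p$. By Lemma \ref{lem:radical}, $V$ is the Fitting subgroup of the solvable group $H$, so $C_H(V)\le V$.

Let $1\ne x\in C^*$ and $v\in C_V(x)$. By Lemma \ref{lem:hall}, $(T^*)^v=(T^u)^*$ for some $u$. This group contains $x$, so $C_1\le\kappa(x)\le T^u$ and $C_1^*\le(T^*)^v$. For $c\in C_1^*$ we get $vcv^{-1}c^{-1}\in T^*\cap V=1$. Thus $C_1^*$ centralizes $C_V(x)$.

If $C^*$ is not cyclic, then it has a non-cyclic subgroup of order $s^2$, and so $V$ is generated by the groups $C_V(x)$ with $1\ne x\in C^*$ \cite[Theorem 5.3.16]{Go}. Then $C_1^*$ centralizes $V$, a contradiction.

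\smallskip
\noindent{\bf Claim 2. If $G=Q\rtimes T$ is as in Lemma \ref{lem:hall} and the conclusion of Claim 1 holds, then $Q^*\trianglelefteq H$.}

We use induction on $|Q|$. Suppose $1<Q_1<Q$ with $Q_1\trianglelefteq G$. By induction applied to $Q_1T^u$, each $(T^u)^*$ normalizes $Q_1^*$. So $Q_1^*\trianglelefteq H$ by Lemma \ref{lem:hall}. The map from $G/Q_1$ to $H/Q_1^*$ satisfies the hypotheses, and induction gives $Q^*\trianglelefteq H$.

We may thus assume that $Q$ is an irreducible $T$-module. Let $T_0=C_T(Q)=\cap_uT^u$. Then $T_0^*\trianglelefteq H$ by Lemma \ref{lem:hall}. If $t\in T\setminus T_0$, then $C_Q(t)=1$, so every element of $Qt$ is conjugate to $t$ and has order prime to $p$. By Lemma \ref{lem:kappa}, all $p$-elements of $H$ lie in $(QT_0)^*=Q^*T_0^*$. It therefore suffices to show that $Q^*$ centralizes $T_0^*$, or equivalently that it centralizes $Z^*$ for each Sylow $s$-subgroup $Z$ of $T_0$.

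For every $Y\le T_0$, the group $Y^*=(QY)^*\cap T_0^*$ is normalized by $Q^*$. If $s=2$, then $Q^*$ normalizes a series of $Z^*$ with factors of order $2$, and centralizes $Z^*$ by coprime action.

Let $s$ be odd, and let $E=\{z\in Z: z^s=1\}$. If $x\in Z^*$ has order $s$, then $\kappa(x)^*$ is cyclic, so $\langle x\rangle$ is the image of the subgroup of order $s$ in $\kappa(x)$. Hence the elementary abelian group $E^*$ contains all elements of order $s$ in $Z^*$, and $Q^*$ normalizes every subgroup of order $s$ in $E^*$. So $Q^*$ acts on $E^*$ by scalars.

Put $N=N_H(Z^*)$. The image of $Q^*$ in $N/C_N(E^*)$ is a central Sylow $p$-subgroup, so by Burnside's transfer theorem it is isomorphic to a quotient of $N$. Any $p$-quotient of $N$ is a quotient of $N/(N\cap T_0^*)$, which is isomorphic to $H/T_0^*$ by the Frattini argument. But $H$ is generated by $p'$-subgroups, by Lemma \ref{lem:hall}. Hence $Q^*$ centralizes $E^*$. As $s$ is odd, it centralizes $Z^*$ \cite[Theorem 5.3.10]{Go}.
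\end{proof}

For the rest of this section, $G$ is a simple group of Lie type in characteristic $p$, with field parameter $q$ as in the notation $PSU_m(q)$, ${}^3D_4(q)$, $Sz(q)$, ${}^2G_2(q)$. The groups $Sp_4(2)'$, $G_2(2)'$ and ${}^2G_2(3)'$ are regarded as $PSL_2(9)$, $PSU_3(3)$ and $PSL_2(8)$, and the Tits group ${}^2F_4(2)'$ is left to Section \ref{sec:simple}.

For the structure of $G$ we refer to \cite{Ca} and \cite[Chapters 2 and 3]{GLS}. A Borel subgroup has the form $B=N_G(U)=U\rtimes T$, where $U$ is a Sylow $p$-subgroup, $T$ is abelian and $C_T(U)=1$. Each element of $U$ is uniquely a product of elements of the positive root subgroups taken in a fixed order, and $T$ normalizes these subgroups. We take one root subgroup for each half-apartment, so in twisted groups they may be non-abelian.

\begin{pro}
\label{pro:borel}
For every Borel subgroup $B=U\rtimes T$ of $G$ we have $U^*\trianglelefteq B^*$.
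\end{pro}

\begin{proof}
\noindent{\bf Case 1}: $q\ge4$, or $G={}^3D_4(3)$. A root subgroup and its opposite generate a central quotient of $SL_2(q^i)$, $SU_3(q)$, $Sz(q)$ or ${}^2G_2(q)$. The Cartan subgroup of this group lies in $T$, and for $q\ge4$ it fixes no non-trivial element of the root subgroup. In ${}^3D_4(3)$ the same holds for short roots, while each long root subgroup is inverted by a diagonal element of the $SL_3(3)$ generated by the long root subgroups. Thus $C_U(T)=1$, and Lemma \ref{lem:normal} applies to $B$.

\smallskip
\noindent{\bf Case 2}: $q=3$ and $G\ne{}^3D_4(3)$, or $q=2$ and $G$ is untwisted. Now $T$ is trivial or a quotient of a product of copies of $\F_3^\times$ and $\F_9^\times$. So $U$ is joined to $B$ by a chain of subgroups, each of index $2$ in the next. Then $U^*$ is a subnormal Sylow subgroup of $B^*$, hence normal.

\smallskip
\noindent{\bf Case 3}: $G$ is $PSU_m(2)$ or ${}^2D_m(2)$ with $m\ge4$, or ${}^2E_6(2)$, or ${}^3D_4(2)$. Here $T$ is an elementary abelian $s$-group with $s=3$ or $7$, and each root subgroup is one of the following:
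\begin{enumerate}
\item a long root subgroup of order $2$;
\item a non-trivial irreducible $T$-module of order $4$ or $8$;
\item in $PSU_m(2)$ with $m$ odd, a quaternion group of order $8$ whose central quotient is a non-trivial irreducible $T$-module.
\end{enumerate}
Type (2) always occurs. The center $Z(U)$ has order $2$ \cite[Theorem 3.3.1]{GLS}. The groups of type (1), and the centers of those of type (3), are conjugate to $Z(U)$ under $N_G(T)$.

Let $V=O_2(B^*)$. The Fitting subgroup of the solvable group $B^*/V$ is an $s$-group containing its centralizer. Since the Sylow subgroup $T^*$ is abelian by Lemma \ref{lem:kappa}, this Fitting subgroup is $VT^*/V$. Hence $M=VT^*$ is normal in $B^*$, and every $2$-subgroup of $B^*$ which centralizes $T^*$ lies in $V$. We next observe:
\begin{itemize}
\item[$(\dagger)$] If $Q_1\trianglelefteq Q\le U$ are $T$-invariant, $Q/Q_1$ is a non-trivial irreducible $T$-module and $Q_1^*\le V$, then $Q^*\le V$.
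\end{itemize}
Indeed, every element of $QT$ outside $QC_T(Q/Q_1)$ lies in some $Q_1T^u$ with $u\in Q$, and $(Q_1T^u)^*=Q_1^*(T^u)^*\le M$. So $M$ contains at least two thirds of the group $(QT)^*$, and therefore all of it.

Apply $(\dagger)$ with $Q_1=1$ to $T$ and to its conjugates in $B$. This shows that the positive root subgroups of type (2) are $V$-good for the map from $B$ to $B^*$. By Lemma \ref{lem:good}, $U$ has a non-trivial normal $V$-good subgroup, which must contain $Z(U)$. Then $Z(U)^*=V\cap(Z(U)T)^*$ is normalized by $T^*$, and so is centralized by $T^*$.

The same argument applies to the Borel subgroup $U^gT$ for each $g\in N_G(T)$. So $T^*$ centralizes the images of the root subgroups of type (1) and of the centers of those of type (3). For positive roots these images therefore lie in $V$. Together with $(\dagger)$, this shows that every positive root subgroup has its image in $V$. The same is true of their conjugates in $B$, so $U$ is generated by $V$-good subgroups. By Lemma \ref{lem:good}, $U^*=V$.
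\end{proof}

\subsection{The Action on Chambers}

\begin{pro}
\label{pro:lie}
If there is an exact representing map from a simple group $G$ of Lie type to $H$, then $H\cong G$.
\end{pro}

\begin{proof}
Let $\Cc$ be the set of chambers of the building of $G$. For $c\in\Cc$, let $B_c$ be its stabilizer and let $U_c=O_p(B_c)$. The $U_c^*$ are $|\Cc|$ distinct Sylow $p$-subgroups of $H$. By Proposition \ref{pro:borel}, $H$ has at most $[H:B_c^*]=|\Cc|$ Sylow $p$-subgroups. Hence the rule
\[
(U_c^*)^h=U_{ch}^*
\]
defines a transitive action of $H$ on $\Cc$, in which $c$ has stabilizer $B_c^*$. For $\Sigma\subseteq\Cc$, the pointwise stabilizers satisfy
\begin{equation}
\label{eq:stab}
H_{(\Sigma)}=(G_{(\Sigma)})^*.
\end{equation}
In particular the action is faithful, and we view both $G$ and $H$ as permutation groups on $\Cc$.

\smallskip
\noindent{\bf Case 1}: the building has rank at least $2$. Fix $c$, and let $P_i$ be the minimal parabolic subgroups properly containing $B_c$. For $d\ne c$, choose an apartment containing $c$ and $d$. Then $U_c\cap U_d$ is the product of the root subgroups of the half-apartments containing both chambers. This omits at least one simple root at $c$, and it omits only the $i$-th simple root exactly when $d$ is $i$-adjacent to $c$. Thus the maximal members of $\{U_c\cap U_d:d\ne c\}$ are the groups $O_p(P_i)$, and $U_c\cap U_d=O_p(P_i)$ if and only if $d$ is $i$-adjacent to $c$. The action of $H$ preserves inclusions among these intersections. So each $h\in H$ maps the panels at $c$ to the panels at $ch$, inducing a permutation $\sigma(h,c)$ of the types.

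If $P\ge B_c$ is parabolic, then the residue $cP=\{d:U_d\le P\}=\{d:U_d^*\le P^*\}$ is an orbit of $P^*$, by Sylow's theorem. So an element $h\in P_i^*$ stabilizes the $i$-panel of $c$ and every $\{i,j\}$-residue of $c$, which forces $\sigma(h,c)=1$. Such elements move $c$ to any adjacent chamber, and they include the stabilizer of $c$. Now $\sigma(hh',c)$ is the composite of $\sigma(h,c)$ and $\sigma(h',ch)$. Following a gallery from $c$ to $ch$, we find that $\sigma(h,c)=1$ for all $h$ and $c$. Hence $H$ consists of type-preserving automorphisms of the building.

For a half-apartment $\alpha$, let $\Sigma_\alpha$ be the union of the panels containing two chambers of $\alpha$. In a thick irreducible spherical building of rank at least $2$, the group of all automorphisms fixing $\Sigma_\alpha$ pointwise acts freely on the apartments containing $\alpha$. The root subgroup $X_\alpha$ of $G$ fixes $\Sigma_\alpha$ pointwise and is transitive on these apartments, so it is the whole of that group \cite[Chapter 7]{AB}. Therefore $H_{(\Sigma_\alpha)}\le X_\alpha=G_{(\Sigma_\alpha)}$, and equality holds by \eqref{eq:stab}. The $X_\alpha$ generate $G$, so $G\le H$, and $G=H$ by comparing orders.

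\smallskip
\noindent{\bf Case 2}: the building has rank $1$. Write $|U_c|=p^f=|\Cc|-1$. For $d\ne c$ we have $U_c^*\cap B_d^*=1$. So $H$ is $2$-transitive, and its point stabilizer has a normal subgroup which is regular on the remaining points. By the theorem of Hering, Kantor and Seitz \cite{HKS} and Shult \cite{Sh}, such a group has a normal subgroup $M$ with $M\le H\le\Aut(M)$, where $M$ is sharply $2$-transitive or is one of the following groups in its usual action.
\[
\begin{array}{c|cccc}
 & PSL_2(p^f) & PSU_3(p^{f/3}) & Sz(2^{f/2}) & {}^2G_2(3^{f/3})\\ \hline
e & f & 2f/3 & f/2 & f/3\\
\delta & \gcd(2,p-1) & \gcd(3,p^{f/3}+1) & 1 & 1
\end{array}
\]
Since $\Sol(H)=1$ by Lemma \ref{lem:radical}, $M$ is a non-solvable group from the table. So is $G$. Each such group has order $(p^f+1)p^f(p^e-1)/\delta$, and its outer automorphism group has order $\delta e$. Let $(e,\delta)$ belong to $G$ and $(e',\delta')$ to $M$. As $|H|=|G|$,
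\begin{equation}
\label{eq:div}
\frac{p^{e'}-1}{\delta'}\ \Big|\ \frac{p^e-1}{\delta}\ \Big|\ e'(p^{e'}-1).
\end{equation}
If $e=e'$, then $M\cong G$ and we are done. Otherwise let $k=\max(e,e')$. If $k\ge3$ and $(p,k)\ne(2,6)$, a Zsigmondy prime for $p^k-1$ exceeds $k$, so it does not divide $\delta\delta'e'$, and it contradicts \eqref{eq:div}. If $k=2$, then $G=PSU_3(3)$ and $M={}^2G_2(3)$, and \eqref{eq:div} gives $8\mid2$. If $(p,k)=(2,6)$, then one group is $PSL_2(64)$ and the other is $PSU_3(4)$ or $Sz(8)$. The first divisibility forces $G=PSL_2(64)$ and $M=Sz(8)$, and the second gives $63\mid21$. So $e\ne e'$ is impossible.
\end{proof}

\section{Group Representability of Simple Groups}
\label{sec:simple}

It remains to treat the alternating groups, the sporadic groups and the Tits group. We need three known results on a non-abelian simple group $S$.
\begin{itemize}
\item[(F1)] If $S$ has an automorphism of prime order $r$ not dividing $|S|$, then $S$ is of Lie type with field parameter $q=q_0^r$ \cite[Theorem 7.1.2]{GLS}. Every prime divisor of $q-1$ divides $|S|$, so by Zsigmondy's theorem $|S|$ then has a prime divisor larger than $2r$.
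\item[(F2)] If a Sylow $2$-subgroup of $S$ has a non-trivial proper strongly closed subgroup, then $S$ is $PSU_3(2^a)$ or $Sz(2^a)$ \cite{Fo,FF}.
\item[(F3)] If $S$ has the order of a sporadic group or of the Tits group, then it is isomorphic to that group \cite{KLST}.
\end{itemize}

For each sporadic group and for the Tits group, Table \ref{tab:spor} gives a prime $r$ dividing $|G|$ exactly once, the index $e=[N_G(R):R]$ for a Sylow $r$-subgroup $R$, and a proper non-abelian simple subgroup $L$. The data are from \cite{Atlas} and \cite[Chapter 5]{W}.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|l}
$G$ & $r$ & $e$ & $L$\\ \hline
$J_2$ & 7 & 6 & $PSL_2(7)$\\
$M_{11},M_{12},M_{22},HS,McL$ & 11 & 5 & $PSL_2(11)$\\
$J_1$ & 11 & 10 & $PSL_2(11)$\\
$HN$ & 11 & 20 & $PSL_2(11)$\\
$Suz,Fi_{22},{}^2F_4(2)'$ & 13 & 6 & $PSL_3(3)$\\
$He$ & 17 & 8 & $PSp_4(4)$\\
$J_3$ & 19 & 9 & $PSL_2(19)$\\
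$Th$ & 19 & 18 & $PSL_2(19)$\\
$J_4$ & 23 & 22 & $PSL_2(23)$\\
$Ru$ & 29 & 14 & $PSL_2(29)$\\
$O'N$ & 31 & 15 & $PSL_2(31)$\\ \hline
$M_{23},M_{24},Co_1,Co_2,Co_3,Fi_{23},Fi_{24}'$ & 23 & 11 & $PSL_2(11)$\\
$\mathbb{B}$ & 47 & 23 & $Fi_{23}$\\
$\mathbb{M}$ & 47 & 46 & $Fi_{23}$\\
$Ly$ & 67 & 22 & $PSL_2(11)$
\end{tabular}
\medskip
\caption{The sporadic groups and the Tits group.}
\label{tab:spor}
\end{table}

Every row has the following properties.
\begin{itemize}
\item[(P1)] $e<60$, and no divisor of $e$ other than $1$ is congruent to $1$ modulo $r$.
\item[(P2)] All prime divisors of $|G|$ are less than $2r$, and $s^r\nmid|G|$ for every prime $s\ge5$.
\item[(P3)] For every odd prime $\ell\mid e$, a Sylow $\ell$-subgroup of $N_G(R)$ lies in a conjugate of $L$.
\end{itemize}
To see (P3), let $e_0$ be the odd part of $e$. In the upper part of the table $L$ contains $C_r\rtimes C_{e_0}$. In the lower part $e_0$ is a prime which divides $|L|$, and divides $|G|$ exactly once.

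\begin{thm}
\label{thm:simple}
Let $G$ be a non-abelian simple group. For every representing map from $G$ to $H$ we have $1^*\trianglelefteq H$ and $H/1^*\cong G$. Consequently $H$ represents $G$ if and only if $G$ is a quotient of $H$.
\end{thm}

\begin{proof}
By Proposition \ref{pro:kernel}, $1^*$ is normal. We factor it out and assume that $*$ is exact. Then $\Sol(H)=1$ by Lemma \ref{lem:radical}. We prove $H\cong G$ by induction on $|G|$. Proposition \ref{pro:lie} covers the groups of Lie type, including $A_5$ and $A_6$. By the classification two cases remain.

\smallskip
\noindent{\bf Case 1}: $G=A_m$, $m\ge7$. Let $K_1,K_2$ be distinct point stabilizers. By induction $K_1^*$ and $K_2^*$ are simple. If $K_1^*$ were normal in $H$, then $(K_1\cap K_2)^*$ would be a non-trivial proper normal subgroup of $K_2^*$. So $K_1^*$ is core-free of index $m$. Then $H$ embeds in $S_m$ with index $2$, and $H\cong A_m$.

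\smallskip
\noindent{\bf Case 2}: $G$ is in Table \ref{tab:spor}. Let $K=N_G(R)$. By (P1) and Sylow's theorem, $R^*\trianglelefteq K^*$. The images of the conjugates of $R$ are $[H:K^*]$ distinct Sylow $r$-subgroups of $H$. Hence $N_H(R^*)=K^*$.

Let $N\cong S^k$ be a minimal normal subgroup of $H$, with $S$ non-abelian simple. Suppose $r\nmid|N|$. Some prime $s\ge5$ divides $|S|$, so $k<r$ by (P2), and $R^*$ normalizes each simple factor. By (F1) and (P2) it centralizes each factor. Then $N\le K^*$ and $|N|\le e<60$, which is impossible. So $r$ divides $|N|$. As $r^2\nmid|H|$, the group $N$ is simple and contains $R^*$. The Frattini argument gives $H=NK^*$.

Suppose $N\ne H$. The order of $H/N$ divides $e<60$, so $H$ has a normal subgroup $X\ge N$ of prime index $\ell\mid e$. By induction every $(L^g)^*$ is non-abelian simple, so it lies in $X$. In other words, $L$ is $X$-good.

If $\ell$ is odd, then (P3) shows that $X$ contains a Sylow $\ell$-subgroup of $K^*$. Then $X$ contains $K^*$, contradicting $H=NK^*$. If $\ell=2$, let $P$ be a Sylow $2$-subgroup of $G$. Its largest $X$-good subgroup is non-trivial because $|L|$ is even, and is strongly closed by Lemma \ref{lem:good}. By (F2) it equals $P$. So $X$ contains the Sylow $2$-subgroup $P^*$ of $H$, again a contradiction.

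Thus $H=N$ is simple, and $H\cong G$ by (F3).
\end{proof}

\section{Group Representability of Arbitrary Groups}
\label{sec:general}

Theorem \ref{thm:simple} shows that each non-abelian composition factor of $G$ is a section of $H$. To see that it is a composition factor of $H$, we need one more case in which normality is preserved.

\begin{lem}
\label{lem:socle}
Let $*$ be exact, and let $M\trianglelefteq G$ be a direct product of non-abelian simple groups. Then $M^*\cong M$ and $M^*\trianglelefteq H$.
\end{lem}

\begin{proof}
Write $M=L_1\times\cdots\times L_k$, and let $M_i$ be the product of the factors other than $L_i$. Theorem \ref{thm:simple}, applied to $M/M_i$, gives $M_i^*\trianglelefteq M^*$. So $L_i^*=M^*\cap\bigcap_{j\ne i}M_j^*$ is normal in $M^*$, and $L_i^*\cong L_i$ by the same theorem. Hence $M^*=L_1^*\times\cdots\times L_k^*\cong M$.

We prove normality by induction on $|G|$. The groups $(MP)^*$, with $P$ a Sylow subgroup of $G$, generate $H$. So we may assume that $G=MP\ne M$, where $P$ is a Sylow $\ell$-subgroup. Choose $K\ge M$ of index $\ell$ in $G$. By induction $M^*\trianglelefteq K^*$. Let $C$ be the core of $K^*$ in $H$, and let bars denote images in $H/C$, a transitive group of prime degree $\ell$. Then $\overline{P^*}$ has order $\ell$, while $\overline{K^*}$ has order prime to $\ell$. In particular $L_i^*\le C$ whenever $\ell$ divides $|L_i|$.

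Let $M_0$ be the product of the remaining factors. By coprime action, $P$ normalizes a Sylow $s$-subgroup $Y$ of $M_0$ for each prime $s$. The group $\overline{(YP)^*}$ is transitive of degree $\ell$, and solvable by Lemma \ref{lem:radical}. By Galois' theorem its Sylow $\ell$-subgroup $\overline{P^*}$ is normal in it. The groups $Y^*$ generate $M_0^*$, so $\overline{M_0^*}$ normalizes $\overline{P^*}$ and lies in the solvable group $AGL_1(\ell)$. Since $M_0^*$ is perfect, $M_0^*\le C$.

Thus $M^*\le C\le K^*$. The quotient $C/M^*$ is an $\ell$-group and $M^*$ is perfect. So $M^*$ is the last term of the derived series of $C$, and is normal in $H$.
\end{proof}

\begin{thm}
\label{thm:factors}
Let $G$ and $H$ be finite groups.
\begin{enumerate}
\item If there is a subgroup preserving bijection $G\to H$, then $G$ and $H$ have the same composition factors, counted with multiplicity.
\item If $H$ represents $G$, then some quotient of $H$ has the same composition factors as $G/\Sol(G)$, and has socle isomorphic to that of $G/\Sol(G)$. In particular, each non-abelian composition factor of $G$ occurs in $H$ with at least the same multiplicity.
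\end{enumerate}
\end{thm}

\begin{proof}
(1) The bijection induces an exact map, and we use induction on $|G|$. Let $M=\Sol(G)$ if this is non-trivial, and $M=\soc(G)$ otherwise. Then $M^*\trianglelefteq H$, by Proposition \ref{pro:kernel} or Lemma \ref{lem:socle}. In the first case $M$ and $M^*$ are solvable of the same order, and in the second they are isomorphic. Either way they have the same composition factors. Induction applies to the exact map from $G/M$ to $H/M^*$.

(2) By Proposition \ref{pro:kernel} we may replace $G$ and $H$ by $G/\Sol(G)$ and $H/\Sol(G)^*$. Then $*$ is exact and $\Sol(G)=1$, and the composition factors agree by (1). Let $M=\soc(G)$, so that $C_G(M)=1$. In view of Lemma \ref{lem:socle}, we will have $\soc(H)=M^*\cong M$ once we show that $D=C_H(M^*)$ is trivial.

Let $x\in D$ and $K=M\kappa(x)$. Then $\Sol(K)\le C_G(M)=1$, so $\Sol(K^*)=1$. Also $K/M$ is cyclic, so $K^*/M^*$ is solvable. The normal subgroup $D\cap K^*$ of $K^*$ meets $M^*$ trivially, so it is solvable, and hence trivial. Thus $x=1$.
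\end{proof}

Let $\Sc$ be any set of non-abelian simple groups. Call a group an {\it $\Sc$-group} if all its non-abelian composition factors lie in $\Sc$. Lemma \ref{lem:map} and Theorem \ref{thm:factors} give the following.

\begin{cor}
\label{cor:class}
Every entropic vector obtained from $G$, on any number of subgroups, can be obtained from an $\Sc$-group if and only if $G$ is an $\Sc$-group.
\end{cor}

Two examples show that Theorem \ref{thm:simple} extends neither to quasisimple groups nor to all groups with $\Sol(G)=1$.

\begin{rem}
Let $q\ge5$ be odd. For $K\le SL_2(q)$ with image $\bar K$ in $PSL_2(q)$, put $K^*=\bar K\times C_2$ if $-1\in K$, and $K^*=\bar K\times1$ otherwise. In the second case $|K|$ is odd, since $-1$ is the only involution, and $K$ consists of the elements of odd order in the preimage of $\bar K$. So $*$ preserves intersections, and is an exact map from $SL_2(q)$ to $PSL_2(q)\times C_2$.
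\end{rem}

\begin{rem}
This example is in the spirit of Rottl\"ander's lattice-isomorphic solvable groups, for which see \cite{Sch}. Let $L_1=PSL_2(2^7)$, $L_2=PSL_2(3^7)$ and $M=L_1\times L_2$. The orders of $L_1$ and $L_2$ are prime to $7$ and have greatest common divisor $12$. Let $\phi_i$ be a field automorphism of $L_i$ of order $7$, and put
\[
G=M\langle(\phi_1,\phi_2)\rangle,\qquad H=M\langle(\phi_1,\phi_2^2)\rangle.
\]
An isomorphism $G\to H$ would be conjugation by an element of $\Aut(M)$. As $\Out(M)$ is abelian, $G\not\cong H$.

Choose $m\equiv2\bmod7$ with $m\equiv1\bmod|L_2|$. Then $\psi(g_1,g_2)=(g_1,g_2^m)$ is a bijection $G\to H$ fixing $M$ pointwise, and we claim that it is subgroup preserving. A subgroup $K\not\le M$ has the form $K_0\langle(x_1,x_2)\rangle$, with $K_0=K\cap M$ and $x_1,x_2$ of order $7$. By Goursat's lemma, $K_0$ is defined by an isomorphism between sections of $L_1$ and $L_2$. These sections have order dividing $12$, so $x_1$ and $x_2$ act trivially on them. Hence $\hat K=K_0\langle(x_1,1),(1,x_2)\rangle$ is a group of order $49|K_0|$. The $7$-part $(y_1,y_2)$ of any $g\in K$ is $K_0$-conjugate to a power of $(x_1,x_2)$, so $\psi(g)=g\cdot(1,y_2)\in\hat K$. Comparing orders gives $\psi(K)=\hat K\cap H$.
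\end{rem}

\section{Solvable Group Representability}
\label{sec:solvable}

For empty $\Sc$, Corollary \ref{cor:class} says that only solvable groups are solvable representable for all $n$. We now show that three subgroups are enough. We start with a numerical condition, which plays the part of the divisibility condition for abelian groups in \cite{TMO}.

\begin{lem}
\label{lem:numerical}
Let $H_1,H_2$ be subgroups of a solvable group $H$, and let $m=[H:H_2]$ and $j=[H_1:H_1\cap H_2]$. Then $m=m_1\cdots m_t$ and $j=j_1\cdots j_t$, where each $m_i=s_i^{d_i}>1$ is a power of a prime $s_i$, $j_i\le m_i$, and $j_i$ divides $|AGL_{d_i}(s_i)|$.
\end{lem}

\begin{proof}
Take a maximal chain $H_2=X_0<\cdots<X_t=H$, and put $m_i=[X_i:X_{i-1}]$ and $j_i=[H_1\cap X_i:H_1\cap X_{i-1}]$. On the cosets of $X_{i-1}$, the group $X_i$ induces a primitive solvable group. This is a subgroup of some $AGL_{d_i}(s_i)$ with $m_i=s_i^{d_i}$, and $j_i$ is the length of an orbit of $H_1\cap X_i$ in this action.
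\end{proof}

\begin{pro}
\label{pro:minimal}
Let $S$ be a non-abelian simple group whose proper subgroups are all solvable. Then $S$ is not solvable representable for $n=2$.
\end{pro}

\begin{proof}
By Thompson's theorem \cite[Corollary 1]{Th}, $S$ is $PSL_3(3)$, or $PSL_2(p)$ for a prime $p\ge5$, or one of $PSL_2(2^p)$, $PSL_2(3^p)$, $Sz(2^p)$ for an odd prime $p$. In each case we find a transitive action of $S$ of degree $m$, and a subgroup with an orbit of length $j$, such that $(m,j)$ violates Lemma \ref{lem:numerical}.

\smallskip
\noindent{\bf Case 1}: $S$ is $2$-transitive of a degree $m$ which is not a prime power. Take $j=m-1$. In Lemma \ref{lem:numerical} we would have $t\ge2$ and some $j_i\le m_i-1$, giving $j\le m-m/m_i<m-1$.

This covers $Sz(q)$, since $q^2+1$ has the coprime factors $q\pm\sqrt{2q}+1$. It covers $PSL_2(3^p)$, since $3^p+1\equiv4\bmod8$. It covers $PSL_2(2^p)$ for $p\ge5$, since $2^p+1$ is then divisible by $3$ but not by $9$. Finally it covers $PSL_2(p)$ unless $p+1$ is a power of $2$.

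\smallskip
\noindent{\bf Case 2}: $S$ is $PSL_2(8)$, $PSL_2(7)\cong PSL_3(2)$ or $PSL_3(3)$. For the first group, the stabilizer of two points of the projective line gives $(m,j)=(9,7)$. For the others, the stabilizer of a line in the projective plane gives $(7,4)$ and $(13,9)$. These pairs are excluded because $|AGL_1(3)|=6$, $|AGL_2(3)|=432$, $|AGL_1(7)|=42$ and $|AGL_1(13)|=156$.

\smallskip
\noindent{\bf Case 3}: $S=PSL_2(p)$, where $p\ge31$ and $p+1$ is a power of $2$. Let $m=p(p-1)/2$. The group $S$ has $m$ involutions, all conjugate, and $m$ Sylow $2$-subgroups, which are dihedral of order $p+1$. Each of these contains $(p+3)/2$ involutions, so each involution lies in $(p+3)/2$ of them. A Sylow $2$-subgroup therefore meets at most $1+(p+3)(p+1)/4<m$ Sylow $2$-subgroups non-trivially. So two of them intersect trivially, and we take $j=p+1$.

In Lemma \ref{lem:numerical} one of the $m_i$ would equal $p$. The corresponding $j_i$ is a power of $2$ dividing $p(p-1)$, so it is at most $2$. The other $j_i$ have product at most $(p-1)/2$. Hence $j\le p-1$, a contradiction.
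\end{proof}

\begin{thm}
\label{thm:solvable}
Let $n\ge3$. A group $G$ is solvable representable for $n$ if and only if it is solvable.
\end{thm}

\begin{proof}
A solvable group represents itself. For the converse we may take $n=3$. A non-solvable group $G$ has a section $S=G_3/L$ as in Proposition \ref{pro:minimal}. Let $G_1/L$ and $G_2/L$ be subgroups of $S$ which cannot be represented in a solvable group. Suppose that $(H,H_1,H_2,H_3)$ represents $(G,G_1,G_2,G_3)$. For $i=1,2$ we have $[H:H_i\cap H_3]=[H:H_i]$, so $H_i\le H_3$. Then $(H_3,H_1,H_2)$ represents $(S,G_1/L,G_2/L)$. Thus $H_3$ is not solvable, and neither is $H$.
\end{proof}

\section{Conclusions}

The entropic vector of all subgroups of a finite group forces its non-abelian composition factors on any other group that yields the same vector. For a non-abelian simple group it forces the group itself, as a quotient. This is in contrast with $p$-groups, many of which can be replaced by abelian groups. For the purpose of detecting solvability, three subgroups suffice.

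Several questions remain. Does Theorem \ref{thm:solvable} hold for $n=2$, as the characterization of nilpotent groups in \cite{TMO} does? Our proof uses the third subgroup only to pass to a minimal simple section. Is there an absolute constant $n$ such that every non-abelian simple group $G$ has $n$ subgroups whose entropic vector can be obtained only from groups with composition factor $G$? Finally, our results concern exact equality of entropic vectors. They do not decide whether restricting the composition factors changes the closed convex cone that these vectors generate.

\end{document}
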